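\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\tod}{\stackrel{\mathcal D}{\longrightarrow}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title[Change point testing by optional stopping]{Change point testing for a
periodic mean reversion process: the Gumbel limit by optional stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the limit theorems of Dehling, Franke, Kott and
Kulperger for the likelihood ratio test for a change in the drift of
\[
 dX_t=(L(t)-\alpha X_t)\,dt+\sigma\,dB_t ,
\]
where $L$ is periodic. The Gumbel limit and its norming constants are obtained
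by stopping a mixture of likelihood ratios. No strong approximation, mixing
rate or earlier extreme value theorem is used. The original statement needs
one correction: the supremum over all change points is almost surely infinite,
and we exclude change points in the first and in the last period.
\end{abstract}
\maketitle

\section{Introduction}

When the time of a possible parameter change is unknown, the likelihood ratio
is maximized over the candidate times. Under the null hypothesis the maximum
typically comes from candidates near the two ends of the sample, and it obeys
an extreme value law of the kind found by Darling and Erd\H os \cite{DE}. Many
such results are collected in Cs\"org\H o and Horv\'ath \cite{CH}.

This paper concerns the result of this kind due to Dehling, Franke, Kott and
Kulperger \cite{DFKK}. Their model, taken from Dehling, Franke and Kott
\cite{DFK}, is
\begin{equation}\label{sde}
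 dX_t=(L(t)-\alpha X_t)\,dt+\sigma\,dB_t,\qquad
 L(t)=\sum_{i=1}^p\mu_i\varphi_i(t).
\end{equation}
Here $B$ is a standard Brownian motion, $X_0$ is square integrable and
independent of $B$, and $\sigma>0$ is known. The known functions
$\varphi_1,\dots,\varphi_p$ have period $\nu$ and are orthonormal in
$L^2([0,\nu],dt/\nu)$. The parameter $\theta=(\mu_1,\dots,\mu_p,\alpha)^\top$
lies in $\Theta=\R^p\times(0,\infty)$, and $X$ is observed on $[0,T]$, where
$T=n\nu$ with $n\in\mathbb N$. Put
\[
 d=p+1,\qquad \xi_t=(\varphi_1(t),\dots,\varphi_p(t),-X_t)^\top .
\]
Given $X_a$, the likelihood of the path on $[a,b]$ is
\[
 \mathcal L_{a,b}(\vartheta)=\exp\Big(\frac1{\sigma^2}\int_a^b
 \vartheta^\top\xi_t\,dX_t-\frac1{2\sigma^2}\int_a^b
 (\vartheta^\top\xi_t)^2\,dt\Big).
\]
The null hypothesis says that one parameter governs the whole path. The
statistic for testing it against a change at time $sT$ is
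\[
 \Lambda_T(s)=2\ln\frac{\sup_\Theta\mathcal L_{0,sT}\cdot
 \sup_\Theta\mathcal L_{sT,T}}{\sup_\Theta\mathcal L_{0,T}} .
\]

The main theorem of \cite{DFKK} is a Gumbel limit for $\sup_s\Lambda_T(s)$.
The proof there adapts the treatment of autoregressions by Davis, Huang and Yao
\cite{DHY}. It derives a mixing rate for the score from a correlation
inequality for Gaussian vectors in Hilbert space, applies the strong invariance
principle of Kuelbs and Philipp \cite{KP}, and then quotes the multivariate
Darling--Erd\H os theorem of Horv\'ath \cite{Ho}. Later work on the model
includes estimation of the change point \cite{CMN} and sequential monitoring
\cite{LNR}, but we know of no other proof of the Gumbel limit. For
Darling--Erd\H os theorems for martingales and for random vectors, see Einmahl
and Mason \cite{EM} and Dierickx and Einmahl \cite{DiE}. For one-dimensional
Brownian motion, Khoshnevisan, Levin and Shi \cite{KLS} give a short proof by
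excursion theory.

We replace all three steps of the original proof by one computation. A
likelihood ratio is a martingale whether the observation interval grows to the
right or to the left. We average it over the parameter with a power weight, and
stop when the maximized likelihood ratio first reaches a high level. Optional
stopping then yields the Laplace transform of the logarithm of the stopping
time, in the limit. The outside tools are all textbook results, chiefly
Girsanov's theorem, the ergodic theorem and the martingale central limit
theorem.

The ideas behind this computation are classical. Darling and Erd\H os already
worked with the Laplace transform of a first passage time. Shepp \cite{Sh}
integrated exponential martingales against a power weight to study the passage
of Brownian motion over a square root boundary. The general method of mixtures
was developed by Robbins and Siegmund \cite{RS}, and for vector martingales by
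de la Pe\~na, Klass and Lai \cite{PKL}. Siegmund and Yakir \cite{SY} obtain
null distributions of scan statistics from a different likelihood ratio
identity. From \cite{DFK,DHY,DFKK} we keep the stationary solution, the proof
of Theorem~\ref{t1}, and the splitting of the sample into two ends and a
middle. Our contribution is to apply Shepp's weight to the likelihood of the
model itself, in both directions of time, so that no coupling with Brownian
motion is needed.

Section~2 rewrites $\Lambda_T$, states the two limit theorems and explains the
correction to the second. They are proved in Sections~3 and~4.

\section{Generalized likelihood ratio test}

From now on the null hypothesis holds, with true parameter $\theta$. We write
$|\cdot|$ for the Euclidean norm. For $a\le b$ and $u\in\R^d$ let
\begin{gather*}
 R_{a,b}=\int_a^b\xi_t\,dB_t,\qquad Q_{a,b}=\int_a^b\xi_t\xi_t^\top dt,\\
 \ell_{a,b}(u)=u^\top R_{a,b}-\tfrac12u^\top Q_{a,b}u,\qquad
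 Y_{a,b}=2\sup_{u\in U}\ell_{a,b}(u),
\end{gather*}
where $U=\{u:\theta+\sigma u\in\Theta\}$.

\begin{lemma}\label{rep}
Fix the starting value at time $a$. The law on $C[a,b]$ of the solution of
\eqref{sde} with parameter $\theta+\sigma u$ has density $\exp\ell_{a,b}(u)$
with respect to the law with parameter $\theta$. Moreover,
\begin{equation}\label{split}
 \Lambda_T(t/T)=Y_{0,t}+Y_{t,T}-Y_{0,T}.
\end{equation}
If $Q_{a,b}$ is invertible and $Q_{a,b}^{-1}R_{a,b}\in U$, then
$Y_{a,b}=R_{a,b}^\top Q_{a,b}^{-1}R_{a,b}$.
\end{lemma}

\begin{proof}
The drift is square integrable along every continuous path. By Girsanov's
theorem \cite[Theorem~7.7]{LS}, the law with parameter $\vartheta$ is therefore
equivalent to the law with zero drift, with density
$\mathcal L_{a,b}(\vartheta)$. Inserting
$dX_t=\theta^\top\xi_t\,dt+\sigma\,dB_t$ gives
$\mathcal L_{a,b}(\theta+\sigma u)/\mathcal L_{a,b}(\theta)=\exp\ell_{a,b}(u)$.
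Now \eqref{split} follows from
$\mathcal L_{0,t}(\theta)\mathcal L_{t,T}(\theta)=\mathcal L_{0,T}(\theta)$.
For the last assertion, complete the square.
\end{proof}

\begin{remark}
The explicit formula for $\Lambda_T$ in \cite{DFKK} ignores the constraint
$\alpha>0$, which amounts to taking $U=\R^d$. Everything below holds for both
choices of $U$.
\end{remark}

\begin{theorem}\label{t1}
Let $W$ be a standard Brownian motion in $\R^d$ and let $0<s_1<s_2<1$. Under
the null hypothesis, as $T=n\nu\to\infty$,
\[
 \sup_{s_1\le s\le s_2}\Lambda_T(s)\tod
 \sup_{s_1\le s\le s_2}\frac{|W(s)-sW(1)|^2}{s(1-s)} .
\]
\end{theorem}

Theorem~2 of \cite{DFKK} is stated for the supremum over $0<s\le1$. Read
literally it is false, for a reason that does not arise in discrete time.

\begin{proposition}\label{infinite}
For every $n\ge2$, almost surely $\sup_{0<s\le1/n}\Lambda_T(s)=\infty$.
\end{proposition}

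\begin{proof}
Write $\int_0^t\varphi_1\,dB=w(v(t))$, where $v(t)=\int_0^t\varphi_1^2\,dr$ and
$w$ is a Brownian motion. Maximizing over the first coordinate of $u$ alone
gives $Y_{0,t}\ge w(v(t))^2/v(t)$ when $v(t)>0$. On $(0,\nu]$ the function $v$
takes every value in $(0,\nu]$. So $Y_{0,t}$ is unbounded there, by the law of
the iterated logarithm at zero. In \eqref{split} we have $Y_{t,T}\ge0$, and
$Y_{0,T}$ is finite because $Q_{0,T}$ is positive definite
(Proposition~\ref{as} below).
\end{proof}

The step of \cite{DFKK} that fails is the removal of the range $s\le M/T$ in
the proof of their Proposition~4.7. We therefore require one full period of
data on each side of the change point. No shorter margin works for every basis,
since $\varphi_1$ may vanish on $[0,\nu']$ with $\nu'$ arbitrarily close to
$\nu$, and the blow-up then occurs after $\nu'$. The hypotheses, the constants
and the limit law are those of \cite{DFKK}.

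\begin{theorem}\label{t2}
Let
\[
 b_n=\frac{\big(2\ln\ln n+\frac d2\ln\ln\ln n-\ln\Gamma(\frac d2)\big)^2}
 {2\ln\ln n},\qquad a_n=\sqrt{\frac{b_n}{2\ln\ln n}} .
\]
Under the null hypothesis, as $T=n\nu\to\infty$,
\[
 \frac1{a_n}\Big(\sup_{1/n\le s\le1-1/n}\Lambda_T(s)-b_n\Big)\tod G,
 \qquad \P(G\le x)=\exp(-2e^{-x/2}).
\]
\end{theorem}

The other natural repair is to maximize over $s=k/n$, $1\le k<n$. It leads to
the same limit; see Remark~\ref{grid}.

Passing to the process $X_{\nu t}$ replaces $(\theta,\sigma)$ by
$(\nu\theta,\sqrt\nu\,\sigma)$ and does not change the statistic. In the proofs
we may thus take $\nu=1$ and $T=n$.

\section{Proof of Theorem 1}

Extend $B$ to a two-sided Brownian motion independent of $X_0$, and put
\[
 \tilde X_t=h(t)+\sigma\int_{-\infty}^te^{-\alpha(t-r)}dB_r,\qquad
 h(t)=\int_0^\infty e^{-\alpha r}L(t-r)\,dr .
\]
This process solves \eqref{sde} on the whole line, its law is invariant under
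integer shifts, and $\tilde X_t\sim N(h(t),\sigma^2/(2\alpha))$. Also
\begin{equation}\label{trans}
 X_t-\tilde X_t=e^{-\alpha t}(X_0-\tilde X_0),\qquad t\ge0 .
\end{equation}
A tilde on $R$, $Q$, $\ell$ or $Y$ means that $X$ is replaced by $\tilde X$.
The first proposition collects the almost sure facts needed for both theorems.

\begin{proposition}\label{as}
The matrices $Q_{0,1}$ and $\tilde Q_{-1,0}$ are almost surely positive
definite, and hence so is $\Sigma=\E\tilde Q_{-1,0}$. Almost surely, as
$t\to\infty$,
\begin{gather*}
 Q_{0,t}/t\to\Sigma,\qquad \tilde Q_{-t,0}/t\to\Sigma,\\
 |R_{0,t}|+|\tilde R_{-t,0}|=o(t^{2/3}),\qquad \tilde X_{-t}^2=o(t^{1/3}).
\end{gather*}
\end{proposition}

\begin{proof}
Fix a nonzero $g\in L^2[0,1]$ orthogonal to all $\varphi_i$. If $Q_{0,1}$ is
singular, then $X|_{[0,1]}$ lies in the span of the $\varphi_i$, so
$\int_0^1g(t)X_t\,dt=0$. This has probability zero: given $X_0$, the integral
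is normal with variance
$\sigma^2\int_0^1(\int_r^1g(t)e^{-\alpha(t-r)}dt)^2dr>0$. The same argument
applies to $\tilde Q_{-1,0}$.

The matrices $\tilde Q_{k,k+1}$, $k\in\mathbb Z$, are obtained by shifting one
integrable function of the i.i.d.\ paths $(B_{j+r}-B_j)_{0\le r\le1}$,
$j\in\mathbb Z$. The ergodic theorem and monotonicity in $t$ show that
$\tilde Q_{0,t}/t$ and $\tilde Q_{-t,0}/t$ tend to $\Sigma$. By \eqref{trans}
and the Cauchy--Schwarz inequality, $Q_{0,t}-\tilde Q_{0,t}=O(\sqrt t)$.

Let $R_t$ be $R_{0,t}$ or $\tilde R_{-t,0}$. Doob's inequality gives
$\E\sup_{t\le N}|R_t|^2=O(N)$; in the second case write
$R_t=\tilde R_{-N,0}-\tilde R_{-N,-t}$. Hence
$\sum_k2^{-4k/3}\sup_{t\le2^k}|R_t|^2$ has finite mean, and $R_t=o(t^{2/3})$.
Finally, the variables $\sup_{k\le t\le k+1}\tilde X_{-t}^6$ are identically
distributed and integrable, so they are $o(k)$ by the Borel--Cantelli lemma.
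\end{proof}

\begin{proposition}\label{fclt}
For $0<\eps<1$, as random continuous functions on
$\{(r,s)\in[0,1]^2:s-r\ge\eps\}$ with the uniform norm,
\[
 Y_{rn,sn}\tod\frac{|W(s)-W(r)|^2}{s-r} .
\]
\end{proposition}

\begin{proof}
Since $Q_{0,t}-t\Sigma=o(t)$, almost surely $Q_{0,sn}/n\to s\Sigma$ uniformly
in $s\in[0,1]$. Continuous local martingales that start at zero, and whose
bracket at each time $s$ tends to $sI$ in probability, converge in distribution
to $W$ \cite[Theorem~7.1.4]{EK}. This applies to $(n\Sigma)^{-1/2}R_{0,sn}$. In
particular $Q_{rn,sn}^{-1}R_{rn,sn}=O_P(n^{-1/2})$ uniformly for $s-r\ge\eps$.
With probability tending to one, all the $Y_{rn,sn}$ are therefore given by the
quadratic form in Lemma~\ref{rep}, and the continuous mapping theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Combine \eqref{split}, Proposition~\ref{fclt} and the identity
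\[
 \frac{|W(s)|^2}{s}+\frac{|W(1)-W(s)|^2}{1-s}-|W(1)|^2
 =\frac{|W(s)-sW(1)|^2}{s(1-s)} .\qedhere
\]
\end{proof}

\section{Proof of Theorem 2}

The next proposition covers both ends of the sample. The term $\rho_t$ will be
zero at the left end. At the right end it will account for the density of the
starting value.

\begin{proposition}\label{key}
Let $R_t\in\R^d$ and $Q_t\in\R^{d\times d}$, $t\ge0$, be continuous and adapted
to some filtration, with $Q_t$ symmetric and positive definite for $t\ge1$.
Let $U$ be an open set containing $0$, and put
\[
 \ell_t(u)=u^\top R_t-\tfrac12u^\top Q_tu,\qquad Y_t=2\sup_{u\in U}\ell_t(u).
\]
Suppose that, for some $\delta>0$, the processes
\[
 Z_t(u)=\exp(\ell_t(u)+\rho_t(u)),\qquad |u|\le\delta,
\]
are martingales, jointly continuous in $(t,u)$, with $Z_0(u)=Z_t(0)=1$. Suppose
also that almost surely, as $t\to\infty$,
\begin{equation}\label{hyp}
 \frac{Q_t}{t}\to\Sigma,\qquad R_t=o(t^{2/3}),\qquad
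 \sup_{0<|u|\le\delta}\frac{|\rho_t(u)|}{|u|}=o(t^{1/3}),
\end{equation}
with $\Sigma$ nonrandom and positive definite. Then for all $\eps>0$ and
$x\in\R$,
\begin{equation}\label{oneend}
 \P\Big(\sup_{1\le t\le\eps n}Y_t<b_n+x\Big)\longrightarrow\exp(-e^{-x/2}).
\end{equation}
\end{proposition}

\begin{proof}
After a linear change of the variable $u$, and a decrease of $\delta$, we may
assume $\Sigma=I$. The process $Y$ is continuous on $[1,\infty)$, because
locally in $t$ the supremum can be restricted to a bounded set. Define
\[
 \tau_c=\inf\{t\ge1:Y_t\ge c\},\qquad m(c)=\Gamma(d/2)\,(c/2)^{-d/2}e^{c/2}.
\]
We shall show that $(\ln\tau_c)/m(c)$ is asymptotically standard exponential as
$c\to\infty$.

Fix $\beta>0$ and put $\lambda=\beta/m(c)$, so that $\lambda=e^{-c/2+o(c)}$ and
$c^\lambda\to1$. The measure
\[
 \kappa(du)=\lambda\,\Gamma(d/2)\,\pi^{-d/2}\,|u|^{2\lambda-d}\,du
\]
gives mass $r^{2\lambda}$ to the ball $\{|u|\le r\}$. By Fubini's theorem,
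\[
 M_t=\delta^{-2\lambda}\int_{|u|\le\delta}Z_t(u)\,\kappa(du)
\]
is a positive continuous martingale with $M_0=1$. As $c\to\infty$ the mixing
distribution concentrates at $0$, so $M_t\to1$ uniformly on bounded time
intervals.

\medskip\noindent
\emph{Step 1: the value of the mixture.} We claim that on every path satisfying
\eqref{hyp}, as $c\to\infty$,
\begin{equation}\label{value}
 t^\lambda M_t=1+\beta e^{(Y_t-c)/2}+o(1)
 \quad\text{uniformly on }\{t\ge1:Y_t\le c\}.
\end{equation}
For bounded $t$ both sides tend to $1$. Passing to subsequences, it thus
suffices to check \eqref{value} along sequences with $c\to\infty$,
$t\to\infty$ and $Y_t\le c$, for which $Y_t-c$ has a limit in $[-\infty,0]$.

Put $H=Q_t/t$ and $z=\sqrt t\,Q_t^{-1}R_t$. Then $H\to I$ and $z=o(t^{1/6})$.
The maximizer $z/\sqrt t$ of $\ell_t$ eventually lies in $U$, so
$Y_t=z^\top Hz$ and $|z|\le(1+o(1))\sqrt c$. The substitution $u=v/\sqrt t$
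gives
\begin{equation}\label{scaled}
 \delta^{2\lambda}t^\lambda M_t=\int_{|v|\le\delta\sqrt t}e^{F(v)}\kappa(dv),
\end{equation}
where
\begin{align*}
 F(v)&=v^\top Hz-\tfrac12v^\top Hv+\gamma(v)\\
 &=\tfrac12Y_t-\tfrac12(v-z)^\top H(v-z)+\gamma(v),
\end{align*}
and $\gamma(v)=\rho_t(v/\sqrt t)$ eventually satisfies
$|\gamma(v)|\le t^{-1/6}|v|$. We split the integral at $|v|=\sqrt c/3$.

The inner region is a ball whose radius lies between $1$ and $\sqrt c$, so its
$\kappa$-mass tends to $1$. On it, the first formula for $F$ gives
$F(v)\le c/3+o(c)$ and $|F(v)|\le2\sqrt c\,|v|$. Hence
\[
 |e^{F(v)}-1|\le|F(v)|\max(1,e^{F(v)})\le|v|\,e^{c/3+o(c)} .
\]
Since $\int_{|v|\le\sqrt c}|v|\,\kappa(dv)\le2\lambda c^{\lambda+1/2}
=e^{-c/2+o(c)}$, the inner region contributes $1+o(1)$ to \eqref{scaled}.

On the outer region $V=\{\sqrt c/3<|v|\le\delta\sqrt t\}$, put $v=z+w$. By the
second formula for $F$ and the definition of $\lambda$, its contribution is
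exactly
\[
 \beta e^{(Y_t-c)/2}\,\frac{c^\lambda}{(2\pi)^{d/2}}
 \int_{\R^d}\mathbf 1_V(z+w)\Big(\frac{|z+w|}{\sqrt c}\Big)^{2\lambda-d}
 e^{-w^\top Hw/2+\gamma(z+w)}\,dw .
\]
As $z=o(t^{1/6})$, the integrand is eventually at most
$3^de^{-|w|^2/4+|w|+1}$. If $Y_t-c\to-\infty$, the contribution therefore tends
to $0$. Otherwise $|z|\sim\sqrt c$. For fixed $w$ we then have $z+w\in V$
eventually and $\gamma(z+w)\to0$, so the integrand tends to $e^{-|w|^2/2}$ and
the integral tends to $(2\pi)^{d/2}$. In both cases the contribution is
$\beta e^{(Y_t-c)/2}+o(1)$. Since $\delta^{2\lambda}\to1$, this proves
\eqref{value}.

\medskip\noindent
\emph{Step 2: optional stopping.} Let $\eta=\inf\{t\ge0:M_t\ge2+\beta\}$ and
$M_\infty=\lim_{t\to\infty}M_t$. The martingale stopped at $\eta$ is bounded by
$2+\beta$, so
\[
 \E M_{\tau_c\wedge\eta}=1 .
\]
Once $c>Y_1$, we have $Y_t<c$ on $[1,\tau_c)$, and $Y_{\tau_c}=c$ if $\tau_c$
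is finite. By \eqref{value} and the convergence $M\to1$ on $[0,1]$, almost
surely $\eta\ge\tau_c$ for all large $c$, and
\[
 M_{\tau_c\wedge\eta}=(1+\beta)\,\tau_c^{-\lambda}+o(1).
\]
This includes the case $\tau_c=\infty$, in which \eqref{value} gives
$M_\infty=0$. By bounded convergence,
\[
 \E\exp\Big(-\beta\,\frac{\ln\tau_c}{m(c)}\Big)=\E\,\tau_c^{-\lambda}
 \longrightarrow\frac1{1+\beta} .
\]
As $\beta>0$ was arbitrary, the continuity theorem for Laplace transforms shows
that $(\ln\tau_c)/m(c)$ converges to the standard exponential law.

Finally, take
\[
 c=b_n+x=2\ln\ln n+d\ln\ln\ln n-2\ln\Gamma(d/2)+x+o(1).
\]
Then $\ln(\eps n)/m(c)\to e^{-x/2}$, and the event in \eqref{oneend} is
$\{\tau_c>\eps n\}$.
\end{proof}

\begin{proposition}\label{ends}
For $0<\eps<1/2$ let
\[
 N_n=\sup_{1\le t\le\eps n}\max(Y_{0,t},Y_{n-t,n}).
\]
Then $N_n-b_n\tod G$.
\end{proposition}

\begin{proof}
Fix $x$. Let $A_n$, $A_n'$ and $\tilde A_n$ be the event in \eqref{oneend} with
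$Y_t$ equal to $Y_{0,t}$, $Y_{n-t,n}$ and $\tilde Y_{-t,0}$, respectively.
Recall that the densities of one probability measure with respect to another, on
an increasing family of $\sigma$-fields, form a martingale. All $\sigma$-fields
below are completed.

\medskip\noindent
\emph{The left end.} By Lemma~\ref{rep}, $\exp\ell_{0,t}(u)$ is such a density
on $\sigma(X_r:0\le r\le t)$. Propositions~\ref{as} and~\ref{key}, with
$\rho=0$, give $\P(A_n)\to\exp(-e^{-x/2})$.

\medskip\noindent
\emph{The right end.} For $|u|\le\delta=\alpha/(2\sigma)$, let $P_u$ be the law
of the process $\tilde X$ built from the parameter $\theta+\sigma u$. Let
$f_u(t,\cdot)$ be its normal marginal density at time $t$, and let
$\psi_u=\ln(f_u/f_0)$. Conditioning on the value at time $-t$ and using
Lemma~\ref{rep}, we find that the density of $P_u$ with respect to $P_0$ on
$\mathcal G_t=\sigma(\tilde X_r:-t\le r\le0)$ is
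\[
 D_t(u)=\exp\big(\psi_u(-t,\tilde X_{-t})+\tilde\ell_{-t,0}(u)\big).
\]
These $\sigma$-fields increase with $t$, and $\tilde R_{-t,0}$ is adapted to
them because \eqref{sde} expresses the increments of $B$ through $\tilde X$.
Thus $Z_t(u)=D_t(u)/D_0(u)$ is a martingale of the form required in
Proposition~\ref{key}, with
\[
 \rho_t(u)=\psi_u(-t,\tilde X_{-t})-\psi_u(0,\tilde X_0).
\]
The mean and the variance of $f_u(t,\cdot)$ are continuous in $(t,u)$. They and
their $u$-gradients are bounded, since
$\sup_t\int_0^\infty(1+r)e^{-\alpha r/2}|\varphi_i(t-r)|\,dr<\infty$, and the
variance is bounded away from zero. Hence $|\psi_u(t,y)|\le C|u|(1+y^2)$ for a
constant $C$. Now Proposition~\ref{as} gives \eqref{hyp}, and so
$\P(\tilde A_n)\to\exp(-e^{-x/2})$.

\medskip\noindent
\emph{Both ends.} Put $k=\lceil\eps n\rceil$ and $j=n-2k$, so that
$j\to\infty$. The event $A_n'$ is determined by $X_{n-k}$ and the increments of
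$B$ on $[n-k,n]$. By periodicity, $\tilde A_n$ is determined in the same way by
$\tilde X_{-k}$ and the increments on $[-k,0]$. So there is a function
$q_n:\R\to[0,1]$ with
\[
 \P(A_n\cap A_n')=\E\big[\mathbf 1_{A_n}q_n(X_{n-k})\big],\qquad
 \P(\tilde A_n)=\E\,q_n(\tilde X_{-k}).
\]
Given the path of $X$ on $[0,k]$, which determines $A_n$, the law of $X_{n-k}$
is
\[
 N\Big(h(0)+e^{-\alpha j}(X_k-h(0)),\
 \frac{\sigma^2}{2\alpha}(1-e^{-2\alpha j})\Big).
\]
Since $X_k=O_P(1)$, its total variation distance from the law
$N(h(0),\sigma^2/(2\alpha))$ of $\tilde X_{-k}$ tends to zero in probability.
Therefore
\[
 \P(N_n<b_n+x)=\P(A_n)\P(\tilde A_n)+o(1)\longrightarrow\exp(-2e^{-x/2}).
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $S_n$ be the supremum in the theorem, and fix $0<\eps<1/2$. By
\eqref{split}, the supremum of $\Lambda_n$ over
$[1/n,\eps]\cup[1-\eps,1-1/n]$ differs from $N_n$ by at most
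\[
 \Delta_n=\sup_{0\le t\le\eps n}
 \big(|Y_{t,n}-Y_{0,n}|+|Y_{0,n-t}-Y_{0,n}|\big).
\]
The supremum over $[\eps,1-\eps]$ is $O_P(1)$ by Theorem~\ref{t1}, whereas
$N_n\to\infty$ in probability. Hence $|S_n-N_n|\le\Delta_n$ with probability
tending to one. By Proposition~\ref{fclt}, $\Delta_n$ converges in distribution
to
\[
 \sup_{0\le s\le\eps}\bigg(\Big|\frac{|W(1)-W(s)|^2}{1-s}-|W(1)|^2\Big|
 +\Big|\frac{|W(1-s)|^2}{1-s}-|W(1)|^2\Big|\bigg),
\]
which tends to zero almost surely as $\eps\to0$. Thus, for every $y>0$,
\[
 \lim_{\eps\to0}\limsup_{n\to\infty}\P(|S_n-N_n|>y)=0 .
\]
The limit in Proposition~\ref{ends} does not depend on $\eps$, so
$S_n-b_n\tod G$. Since $a_n\to1$, the theorem follows.
\end{proof}

\begin{remark}\label{grid}
Theorem~\ref{t2} also holds for $\max_{1\le k<n}\Lambda_T(k/n)$. The
oscillations of $\tilde R$ and $\tilde Q$ over the intervals $[k,k+1]$,
$k\in\mathbb Z$, are identically distributed. They have finite third moments,
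in the case of $\tilde R$ by the Burkholder--Davis--Gundy inequality, and so
they are almost surely $o(|k|^{1/3})$. By \eqref{trans} the same holds for $R$
and $Q$. Let $Y_t$ be $Y_{0,t}$ or $\tilde Y_{-t,0}$. The maximizers defining
$Y_t$ and $Y_{\lfloor t\rfloor}$ are $o(t^{-1/3})$, so
$Y_t-Y_{\lfloor t\rfloor}\to0$ almost surely. By \eqref{oneend}, $Y$ is almost
surely unbounded on $[1,\infty)$, so the location of its maximum over
$[1,\eps n]$ tends to infinity. Hence \eqref{oneend} remains true with $t$
restricted to the integers, and the rest of the proof is unchanged.
\end{remark}

\end{document}
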